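# Two-dimensional coherence retrieval from a focal stack

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mutual intensity of a beam depends on four variables, whereas a camera translated along the optical axis records a function of only three. Two-dimensional phase-space tomography therefore normally relies on astigmatic optics. We prove that positivity makes up for the missing dimension, and we determine how far it does so. Consider a beam whose $r$ coherent modes span a random subspace of the first $N$ Hermite–Gauss modes. Images at $K$ prescribed planes, spread over any fixed range of distances, determine its mutual intensity among all positive semidefinite matrices, with high probability, whenever $r\le\min(K,\sqrt N)/\log^cN$. Trace-regularized least squares then recovers it stably. Up to the logarithmic factor, neither the number of planes nor the limit $\sqrt N$ can be improved by any method.

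## 1. Introduction

*Coherence retrieval* seeks the mutual intensity of partially coherent light, or the density matrix of a quantum state, from intensity measurements. Its simplest apparatus is a camera on a translation stage, which records a *focal stack*. Bao, Barbastathis, Ji, Shen and Zhang [2] reconstruct the mutual intensity from such data by least squares over the positive semidefinite cone, with a trace penalty. They point out that a finite stage cannot supply a complete set of measurements, and that adding lenses brings calibration errors. Their theorems concern convergence to a minimizer, and their experiments have one transverse dimension. This leaves open when the minimizer is the true mutual intensity, and whether translation can suffice for two-dimensional beams.

In two dimensions the obstacle is more severe than a missing range of distances. Nugent [15] proposed recovering a field from its three-dimensional intensity, but Gori, Santarsiero and Guattari [9] showed that different fields can have equal intensities everywhere. The vortices $(x_1\pm ix_2)e^{-|x|^2/2}$ are the simplest example. Phase-space tomography uses cylindrical lenses to remove such ambiguities [19]. For coherent fields, Pineau, Ramos and Taylor [17] recently proved uniqueness in one dimension and noted its failure in two. Fang and Hou [7] showed that finitely many planes never suffice on all of $L^2(\mathbb R)$.

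There is nevertheless evidence that few coherent modes can be recovered from incomplete data. Tian et al. [20] demonstrated this in one dimension, and Kalev, Kosut and Deutsch [12] explained the role of positivity. The closest work to ours is that of Bouchard et al. [5]. They observed, numerically and experimentally, that positivity compensates for the incompleteness of a few intensity scans of Laguerre–Gauss beams, up to a rank that grows with the number of scans.

The standard guarantees for convex low-rank recovery do not explain this observation. They sample measurements at random from an informationally complete family, such as an operator basis, a design or a tight frame [10, 13, 16]. A focal stack is deterministic. Even if it includes every plane, it sees only $O(N^{3/2})$ of the $N^2$ dimensions of an $N\times N$ mutual intensity.

This paper locates the recovery threshold up to logarithmic factors. For a typical beam with $r$ coherent modes, observed on $K$ planes, the threshold is
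$$r\approx\min(K,\sqrt N).$$
Below it, the positivity-constrained model of [2] is exact and stable, whatever the powers of the modes (Theorem 4.2). Above it, almost no beam is determined by its data (Theorem 4.5). The planes may lie in an arbitrarily short fixed interval on one side of the source. To our knowledge, this is the first recovery guarantee for typical low-rank two-dimensional beams from free propagation alone.

The proof constructs a dual certificate. The random subspace model and the use of a Neumann series come from Candès and Recht [6], and inexact certificates come from Gross [10]. Spectral gaps were used for deterministic matrix completion by Bhojanapalli and Jain [4], with a sample size quadratic in the rank. Our probabilistic tools are the Maurey–Pisier inequality [18] and the iterated noncommutative Khintchine inequality [1, 11]. The main tasks are to extract the required structure from Fresnel propagation, and to retain linear dependence on the rank when the spectral gap is only a small constant.

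Section 2 sets up the model, Section 3 studies its measurement operator, and Section 4 gives the recovery theorems. Section 5 concludes, and the proofs are in the appendices.

## 2. The translation-only coherence retrieval model

Let $p=-i\nabla$ and $\mathcal H=\frac12(|x|^2+|p|^2)$ on $L^2(\mathbb R^2)$. Let $V$ be the span of the Hermite–Gauss modes of total order at most $n$, and let $P$ be the projection onto $V$. We identify $V$ with $\mathbb C^N$, where $N=(n+1)(n+2)/2$. A mutual intensity is a matrix $X\succeq0$ on $V$, and its rank is the number of coherent modes.

With distance measured in Rayleigh ranges, Fresnel propagation over $z$ is $e^{-iz|p|^2/2}$. Put $\theta=\arctan z$ and
$$x_\theta=e^{i\theta\mathcal H}xe^{-i\theta\mathcal H}=x\cos\theta+p\sin\theta .$$
Since $x+zp=\sqrt{1+z^2}\,x_\theta$, the intensity of $v$ at distance $z$ is $|e^{-i\theta\mathcal H}v|^2$ up to a known magnification. We observe planes $z_1,\dots,z_K$.

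**Assumption 2.1.** For a fixed $\omega\in(0,1]$, the angles $\theta_k=\arctan z_k$ are at least $\omega/K$ apart modulo $\pi$.

Equally spaced planes in any fixed bounded interval satisfy this assumption, which is in force throughout.

Define $a_{k,x}\in V$ by $a_{k,x}^*v=(e^{-i\theta_k\mathcal H}v)(x)$, and set
$$A=A_{k,x}=a_{k,x}a_{k,x}^*,\qquad I_X(k,x)=\operatorname{tr}(A_{k,x}X),\qquad \rho(x)=\operatorname{tr}A_{k,x}.$$
Thus $I_X$ is the focal stack of $X$. The function $\rho$ is positive and independent of $k$, and $\int A_{k,x}\,dx=I$. We write
$$\int f\,d\nu=\frac1K\sum_{k=1}^K\int_{\mathbb R^2}f(k,x)\,dx$$
and denote the norm of $L^2(\nu)$ by $\|\cdot\|_\nu$. The weighted measurement operator is
$$\mathscr A(X)=(N/\rho)^{1/2}I_X .$$
This weight corresponds to a noise variance proportional to the mean intensity. The factor $N$ makes the mean squared singular value of $\mathscr A$ equal to one. Given data $b$, the model of [2] is
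$$\underset{X\succeq0}{\text{minimize}}\quad\tfrac12\|\mathscr A(X)-b\|_\nu^2+\mu\operatorname{tr}(RX),\tag{2.1}$$
where $R\succeq0$ and $\mu\ge0$.

## 3. Analysis of the measurement operator

### 3.1. Notation and definitions

Put $L=\log n$, $\ell=\sqrt{2n}$ and $\bar K=\min(K,n)$. Constants $C$ depend only on $\omega$, and exponents $c$ are absolute. Both may change from line to line. We always take $n$ sufficiently large.

For matrices, $\|\cdot\|$ is the operator norm and $\langle X,Y\rangle=\operatorname{tr}(X^*Y)$. For a linear map $\Psi$ on matrices, $\|\Psi\|_2$ and $\|\Psi\|_\infty$ are the norms induced by $\|\cdot\|_F$ and $\|\cdot\|$. Inequalities between such maps refer to their quadratic forms. If $\Psi\succeq0$, we write $\|X\|_\Psi^2=\langle X,\Psi X\rangle$.

The expression $v_4^*\Psi(v_1v_2^*)v_3$ associates a four-index array with $\Psi$. Dividing the indices into rows and columns gives a *flattening*, whose operator norm we denote by, for example, $\|\Psi\|_{13|24}$. Define $\Psi^\sharp$ by
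$$\Psi^\sharp(v_3v_2^*)v_1=\Psi(v_1v_2^*)v_3.$$
This operation exchanges $X\mapsto S\operatorname{tr}(S'X)$ and $X\mapsto SXS'$. We have $\|\Psi\|_{12|34}=\|\Psi\|_2$ and $\|\Psi\|_{23|14}=\|\Psi^\sharp\|_2$. For a given rank $r$, set
$$\sigma(\Psi)=\max\Big\{r\|\Psi\|_2,\ \|\Psi^\sharp\|_2,\ \|\Psi\|_{13|24},\ \sqrt r\max_{1\le i\le4}\|\Psi\|_{i|\mathrm{rest}}\Big\}.$$

### 3.2. Propagation estimates

Let $\mathcal F_s$ be the projection of each image onto spatial frequencies $|\eta|\le s$.

**Proposition 3.1.** *Let $n^{-1/4}\le t\le1$ and $s>0$.*

*(a) We have $\rho\le Cn$ everywhere, and $\rho\ge t^2n/C$ for $|x|\le(1-t)\ell$. Uniformly for $|x|\le\ell$,*
$$\rho(x)=\frac{n-|x|^2/2}{2\pi}+o(n).$$

*(b)* $\big\|\int_{|x|>(1-t)\ell}A\,d\nu\big\|\le C\big(\sqrt t+1/K+1/(t^2n)\big)$.

*(c)* $\|(1-\mathcal F_s)I_X\|_\nu^2\le C(\sqrt n/s+n/K)\|X\|_F^2$ *for every $X$.*

*(d)* $\big\|\int A\otimes A\,d\nu\big\|\le C(1+n/K)$.

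*Proof.* See Appendix A. ∎

With $w_t=\rho^{-1}\mathbf 1_{|x|\le(1-t)\ell}$, define
$$M(X)=\int\rho^{-1}A\operatorname{tr}(AX)\,d\nu,\qquad \Phi_t(X)=\int w_tA\operatorname{tr}(AX)\,d\nu.$$
Then $\mathscr A^*\mathscr A=NM$ and $M(I)=I$. Both maps are fixed by $\sharp$, because $A\operatorname{tr}(AX)=AXA$.

A self-adjoint, completely positive map has both of its norms bounded by the norm of its value at $I$. Hence $M$ is a contraction in both norms, and
$$\|M-\Phi_t\|_2,\ \|M-\Phi_t\|_\infty\le C\big(\sqrt t+1/K+1/(t^2n)\big).\tag{3.1}$$
Part (a) also gives
$$\|I_X\|_\nu^2\le Cn\langle X,MX\rangle\le Cn\|X\|_F^2.\tag{3.2}$$

The geometrical-optics analogue of $M$ is a random walk that jumps between rays crossing in an observed plane. The next proposition shows that this walk mixes, however short the fixed range of distances is.

**Proposition 3.2.** *There are $\gamma\in(0,1)$ and $n_0$, depending only on $\omega$, such that if $\bar K\ge n_0$, then*
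$$\langle B,MB\rangle\le(1-\gamma)\|B\|_F^2\quad\text{whenever }\operatorname{tr}B=0.$$

*Proof.* See Appendix B. ∎

### 3.3. The filtered operator

We next discard the rim of each image and its low spatial frequencies. This is done only in the analysis, and problem (2.1) is unchanged.

**Proposition 3.3.** *Fix $a\ge1$ and put $\delta=L^{-a}$. Suppose $1\le r\le\delta^{20}\bar K$ and $n\ge n_0(\omega,a)$. There is a map $\Psi$, preserving Hermitian matrices, with*
$$0\preceq\Psi\preceq\delta^{-9}M,\qquad\|\Psi\|_2\le\delta^{-15}/\bar K,\qquad\|\Psi^\sharp-M\|_\infty\le\delta.\tag{3.3}$$
*It has a decomposition*
$$\Psi=\Psi_0+\Theta,\qquad\Psi_0(X)=\frac1N\sum_{j=0}^J\lambda_jB_jXB_j,\qquad\sigma(\Theta)\le\delta.\tag{3.4}$$
*Here $B_0=I$, $\lambda_0=1$, and $0\le\lambda_j\le1-\gamma/2$ for $j\ge1$. The $B_j$ are Hermitian, $\operatorname{tr}(B_iB_j)=N\delta_{ij}$, and $J,\|B_j\|\le\delta^{-51}$.*

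*Proof.* See Appendix C. ∎

## 4. Recovery analysis

### 4.1. Exact and stable recovery

Let $U$ be a uniformly distributed $r$-dimensional subspace of $V$. Denote the projection onto it by $P_U$, and put $P_\perp=I-P_U$. We first obtain a certificate.

**Proposition 4.1.** *Let $a$ in Proposition 3.3 be a sufficiently large absolute constant. With probability at least $1-n^{-10}$, the following hold.*

*(i) There is a Hermitian $Z$ with $\|Z\|_\Psi\le L^c\sqrt{Nr}$ such that $Y=I-\Psi(Z)$ satisfies*
$$\|YP_U\|_F\le n^{-50},\qquad P_\perp YP_\perp\succeq\tfrac\gamma4P_\perp.$$

*(ii) Every Hermitian $\Delta$ with $P_\perp\Delta P_\perp=0$ satisfies $\|\Delta\|_\Psi^2\ge\gamma\|\Delta\|_F^2/(16N)$.*

*Proof.* See Appendix D. ∎

This leads to our main result.

**Theorem 4.2.** *There is an absolute constant $c$ with the following property. Suppose Assumption 2.1 holds, $n\ge n_0(\omega)$, and*
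$$1\le r\le\frac{\min(K,n)}{\log^cn}.$$
*With probability at least $1-n^{-10}$, simultaneously for all $X_\star\succeq0$ with range in $U$ and all $X\succeq0$,*
$$\|X-X_\star\|_F\le\kappa\,\|\mathscr A(X-X_\star)\|_\nu,\qquad\kappa=L^c\sqrt{Nr/\bar K},\tag{4.1}$$
$$\operatorname{tr}(P_\perp X)\le L^c\sqrt r\,\|\mathscr A(X-X_\star)\|_\nu.\tag{4.2}$$
*In particular, $X_\star$ is the only positive semidefinite matrix, of any rank, with its focal stack.*

*Proof.* See Appendix E. ∎

**Remark.** Inequality (4.2) bounds the power assigned to spurious modes, with only logarithmic dependence on $N$. Also, each image is $e^{-|x|^2}$ times a polynomial of degree at most $2n$, so it is determined by $(2n+1)^2\le8N$ grid samples. Exact recovery therefore needs only $O(Nr\log^cN)$ point measurements.

**Corollary 4.3.** *On the event of Theorem 4.2, let $b=\mathscr A(X_\star)+\epsilon$. Every minimizer $\hat X$ of (2.1) satisfies*
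$$\|\hat X-X_\star\|_F\le2\kappa\big(\|\epsilon\|_\nu+\mu\kappa\|R\|_F\big).$$
*For $R=I$, the bound improves to $2\kappa(\|\epsilon\|_\nu+\mu)$.*

With enough planes, competing fields need not be assumed to lie in $V$.

**Corollary 4.4.** *Suppose also that $K\ge2n+3$. On the same event, $X_\star$ is determined by its focal stack among all positive trace-class operators on $L^2(\mathbb R^2)$.*

Both corollaries are proved in Appendix E.

### 4.2. Optimality

**Theorem 4.5.** *Take any $K$ planes, and suppose $4\min(K,n+1)<r\le N$. For almost every $G\in\mathbb C^{N\times r}$, infinitely many positive semidefinite matrices of rank $r$ have the same focal stack as $GG^*$. If $r>4(n+1)$, they can be chosen to have the same intensity in every plane.*

*Proof.* See Appendix F. ∎

## 5. Conclusion

For a typical two-dimensional beam, each plane of a focal stack pays for one coherent mode, up to logarithmic factors, until about $\sqrt N$ modes are reached. Within this range, positivity-constrained least squares needs no astigmatic optics. Beyond it, no number of additional planes gives uniqueness.

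Some typicality assumption is necessary, as the vortex example shows. Our result does not certify a particular structured source, such as a Gaussian Schell-model beam. It is also asymptotic, and we have not optimized the logarithmic exponent or the stability constant $\kappa$.

## Appendix A. Proof of Proposition 3.1

We use standard facts about Hermite functions, coherent states and the Weyl transform; see [3].

**(a)** Let $e_l(x)$ be the sum of the squared Hermite–Gauss modes of order $l$, so that $\rho=\sum_{l\le n}e_l$. Mehler's formula reads
$$\sum_{l\ge0}y^le_l(x)=\frac1{\pi(1-y^2)}\exp\Big(-|x|^2\frac{1-y}{1+y}\Big).$$
Taking $y=1-1/(m+2)$ gives $\sum_{l\le m}e_l\le C(m+1)$. This proves the upper bound. By dyadic summation, it also gives $\sum_{l>n}e_l/l^2\le C/n$.

Suppose $|x_n|^2/(2n)\to\alpha\in[0,1]$. With $y=e^{-u/n}$, the Laplace transforms of $n^{-1}\sum_le_l(x_n)\delta_{l/n}$ converge to $e^{-u\alpha}/(2\pi u)$. This is the transform of the density $\mathbf 1_{[\alpha,\infty)}/(2\pi)$. Convergence of Laplace transforms of positive measures implies convergence of their distribution functions at continuity points [8]. Hence $\rho(x_n)/n\to(1-\alpha)/(2\pi)$, which proves the uniform asymptotic formula.

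For the lower bound, fix $|x|\le(1-t)\ell$. Take the unit vector
$$g(x')=\pi^{-1/2}\beta e^{-\beta^2|x'-x|^2/2},\qquad\beta=\varepsilon t\sqrt n,$$
where $\varepsilon$ is a small absolute constant. Direct calculation gives $\|(\mathcal H-|x|^2/2)g\|\le C(\beta^2+\sqrt n/\beta)$. Since $l+1-|x|^2/2\ge tl$ for $l>n$, Cauchy–Schwarz yields
$$|(g-Pg)(x)|\le\frac{C(\beta^2+\sqrt n/\beta)}{t\sqrt n}=C\beta\Big(\varepsilon+\frac1{\varepsilon^2t^3n}\Big)\le\tfrac12g(x).$$
Therefore $\rho(x)\ge|Pg(x)|^2\ge\beta^2/(4\pi)$.

**(b)** Let $\varphi_\zeta$, for $\zeta=(q,q')\in\mathbb R^4$, be the coherent states, and put $d\tilde\zeta=d\zeta/(2\pi)^2$. They resolve the identity. With $q_\theta=q\cos\theta+q'\sin\theta$ and $g_0(x)=\pi^{-1}e^{-|x|^2}$,
$$\text{the image of }\langle\varphi_\zeta,X\varphi_\zeta\rangle\,d\tilde\zeta\text{ under }q_{\theta_k}\text{ has density }I_X(k,\cdot)*g_0.\tag{A.1}$$

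For a unit $v\in V$, draw $\zeta$ from $|\langle\varphi_\zeta,v\rangle|^2d\tilde\zeta$. Then $|\zeta|^2/2$ has a mixture of Gamma distributions with shapes at most $n+2$. By Chebyshev's inequality, $|\zeta|>(1+t)\ell$ has probability at most $C/(t^2n)$. The same bound holds for the mass of $g_0$ outside radius $t\ell$.

We may assume that $t$ is small. For fixed $\zeta$,
$$|q_\theta|^2=\tfrac12|\zeta|^2\big(1+\alpha\cos2(\theta-\theta_0)\big)$$
for some $\alpha\in[0,1]$ and $\theta_0$. If $|\zeta|\le(1+t)\ell$, the inequality $|q_\theta|>(1-2t)\ell$ forces $\theta$ to lie within $C\sqrt t$ of $\theta_0$ modulo $\pi$. At most a fraction $C(\sqrt t+1/K)$ of the planes do so. Together with (A.1), this bounds $\int_{|x|>(1-t)\ell}v^*Av\,d\nu$ as required.

**(c)** Let $\chi(\xi,\xi')=\operatorname{tr}(Xe^{-i(\xi\cdot x+\xi'\cdot p)})$, so that $\|\chi\|_{L^2}=2\pi\|X\|_F$. The Fourier transform of $I_X(k,\cdot)$ is $\chi(\eta\cos\theta_k,\eta\sin\theta_k)$. Differentiating $\chi$ replaces $X$ by a constant multiple of its anticommutator with a component of $x$ or $p$. Hence
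$$\|\nabla^j\chi\|_{L^2}\le Cn^{j/2}\|X\|_F,\qquad j=0,1,2.\tag{A.2}$$

Every Schwartz function $f$ on $\mathbb R^4$ satisfies
$$\int_0^\pi\!\!\int_{\mathbb R^2}|\eta|\,|f(\eta\cos\theta,\eta\sin\theta)|^2\,d\eta\,d\theta\le C\|f\|_{L^2}\|\nabla f\|_{L^2}.\tag{A.3}$$
To see this, identify $\mathbb R^2$ with $\mathbb C$ and use the coordinates $\alpha=\xi+i\xi'$, $\beta=\xi-i\xi'$. The surface of integration becomes $(\alpha,\beta)=(\eta e^{i\theta},\eta e^{-i\theta})$. Its measure is one half of $d\beta$ times arc length on the circle $|\alpha|=|\beta|$. Radial integration bounds the integral of $|f|^2$ over this circle by $2\int|f||\nabla_\alpha f|\,d\alpha$. Integrating over $\beta$ proves (A.3).

We pass to discrete planes by Gallagher's argument (see [14]). On an interval of length $\omega/K$ centered at $\theta_k$, every $C^1$ function $g$ obeys
$$|g(\theta_k)|^2\le\frac K\omega\int|g|^2+2\int|gg'|.$$
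Apply this to $g(\theta)=\chi(\eta\cos\theta,\eta\sin\theta)$, for which $|g'|\le|\eta||\nabla\chi|$. Integrate over $|\eta|>s$ and average over $k$. The intervals are disjoint modulo $\pi$, so
$$\|(1-\mathcal F_s)I_X\|_\nu^2\le\frac Cs\iint|\eta||\chi|^2+\frac CK\iint|\eta||\chi||\nabla\chi|,$$
with the integrals taken as in (A.3). Cauchy–Schwarz, (A.2) and (A.3) finish the proof.

**(d)** Regard $\psi\in V\otimes V$ as a function of $y=(x+x')/\sqrt2$ and $y'=(x-x')/\sqrt2$. This rotation preserves the oscillator on $\mathbb R^4$. Expand $\psi$ in Laguerre–Gauss modes in $y'$. Only the radial modes, of orders $2m\le2n$, are nonzero at $y'=0$, and each has value $\pi^{-1/2}$ there. If $\psi_m(y)$ are their coefficients, then
$$\Big\langle\psi,\int A\otimes A\,d\nu\ \psi\Big\rangle=\frac1{2\pi K}\sum_k\Big\|\sum_{m=0}^ne^{-2im\theta_k}\psi_m\Big\|_{L^2}^2.$$
The large sieve inequality [14] states that
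$$\sum_k\Big|\sum_{m=0}^nc_me^{2\pi im\alpha_k}\Big|^2\le(n+1+h^{-1})\sum_m|c_m|^2$$
for $h$-separated points $\alpha_k\in\mathbb R/\mathbb Z$. Apply it for each $y$, with $h=\omega/(\pi K)$. ∎

## Appendix B. Proof of Proposition 3.2

Let $\mathfrak B=\{|\zeta|\le\ell\}$. Let $\mathsf E_k$ be the orthogonal projection in $L^2(\mathfrak B,d\tilde\zeta)$ onto functions of $q_{\theta_k}$. We first prove the gap for rays.

**Lemma B.1.** *For $K\ge4$, the operator $K^{-1}\sum_k\mathsf E_k$ has norm at most $1-\gamma_0$ on functions of mean zero, where $\gamma_0=\gamma_0(\omega)>0$.*

*Proof.* Rescale to the unit ball. Take two angles whose difference $\alpha$ is at least $\omega/4$ from $\pi\mathbb Z$, and put $h=|\sin\alpha|$. The two corresponding positions are exchangeable. Given the first position $y$, the second is
$$y\cos\alpha+\sqrt{1-|y|^2}\,u\sin\alpha,$$
with $u$ uniform on the unit disc. This defines a reversible Markov chain.

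Choose $m=m(\omega)$ so that $(1-h^2/2)^m\le h/8$ for all such $\alpha$. With probability $(h^2/16)^{2m}$, the first $m$ steps all have $|u|\le h^2/16$. In that case the chain ends in $|y|\le h/4$, wherever it started. The next step then has density at least $1/\pi$ on $|y|\le h/2$.

The $(m+1)$-step chain therefore contracts oscillations of bounded functions by a factor less than one, depending only on $\omega$. By reversibility and the spectral theorem, the one-step operator has norm at most $1-\varepsilon$ on mean-zero $L^2$ functions, with $\varepsilon=\varepsilon(\omega)>0$.

For this pair of planes, it follows that $\|\mathsf E_k\mathsf E_l\|\le1-\varepsilon$ and $\|\mathsf E_k+\mathsf E_l\|\le2-\varepsilon$ on mean-zero functions. For each $k$, at most $K/2+1\le3K/4$ indices $l$ fail the separation condition. Averaging over pairs gives $\gamma_0=\varepsilon/8$. ∎

It suffices to prove the proposition for Hermitian traceless $B$ with $\|B\|_F=1$. Put $h(\zeta)=\langle\varphi_\zeta,B\varphi_\zeta\rangle$. Then
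$$\int h\,d\tilde\zeta=0,\qquad h^2\le\|P\varphi_\zeta\|^2\|B\varphi_\zeta\|^2,\qquad\int\|B\varphi_\zeta\|^2d\tilde\zeta=1.\tag{B.1}$$

We first show that the exterior of $\mathfrak B$ is negligible. We have $\|P\varphi_\zeta\|^2=\mathbb P(W>|\zeta|^2/2)$, where $W$ is Gamma distributed with shape $n+1$. On a fibre $q_\theta=x$ with $|x|\le\ell$, the integral of this function outside $\mathfrak B$ is at most $C\,\mathbb E(W-n)_+\le C\sqrt n$. Over the whole exterior, it is at most $\mathbb E(W^2-n^2)_+\le Cn^{3/2}$.

Cauchy–Schwarz and (B.1) now have two consequences. First, the exterior contributes at most $C\sqrt n$ in squared $L^2$ norm to each marginal of $h$ on $|x|\le\ell$. Second, $|\int_{\mathfrak B}h\,d\tilde\zeta|\le Cn^{3/4}$. Since $\mathfrak B$ has measure $n^2/2$, the constant component of $h|_{\mathfrak B}$ has norm $o(1)$.

Let $f(k,\cdot)$ be the density of the image of $h\mathbf 1_{\mathfrak B}\,d\tilde\zeta$ under $q_{\theta_k}$. Proposition 3.1(c) with $s=n^{-1/4}$, together with (3.2), gives
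$$\|I_B-I_B*g_0\|_\nu^2\le Cn(n^{-1/4}+1/K).$$
By (A.1), it follows that $\int_{|x|\le\ell}|I_B-f|^2d\nu=o(n)$ as $\bar K\to\infty$, uniformly in $B$.

The marginal density of $\mathbf 1_{\mathfrak B}\,d\tilde\zeta$ is $\rho_\infty=(n-|x|^2/2)/(2\pi)$. For fixed $t$, Proposition 3.1(a) and Lemma B.1 thus give
$$\langle B,\Phi_tB\rangle\le\int_{|x|<\ell}\frac{f^2}{\rho_\infty}\,d\nu+o(1)=\frac1K\sum_k\|\mathsf E_kh\|^2+o(1)\le1-\gamma_0+o(1).$$
Choose $t$ so small that $C\sqrt t\le\gamma_0/3$ in (3.1). The proposition follows with $\gamma=\gamma_0/3$. ∎

## Appendix C. Proof of Proposition 3.3

Take $t=\delta^4$, and write $w=w_t$ and $\Phi=\Phi_t$. Then $w\le C\delta^{-8}/n$ and $\int wA^2d\nu\preceq I$. By (3.1), both norms of $M-\Phi$ are at most $C\delta^2$.

We have $\mathcal F_sI_X=\operatorname{tr}(Q_sX)$, where
$$Q_s(k,y)=\frac1{(2\pi)^2}\int_{|\eta|\le s}e^{i\eta\cdot y}Pe^{-i\eta\cdot x_{\theta_k}}P\,d\eta$$
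is Hermitian. Plancherel's theorem gives
$$\Big\|\int wQ_s^2\,d\nu\Big\|\le C\delta^{-8}s^2/n.\tag{C.1}$$

**The map $\Psi$.** Let $Q=Q_s$ with $s=\delta^6\sqrt n$, and define
$$\Psi(X)=\int w(A-Q)\operatorname{tr}\big((A-Q)X\big)\,d\nu.$$
Its quadratic form is $\int w|(1-\mathcal F_s)I_X|^2d\nu$. By (3.2) and Proposition 3.1(c),
$$0\preceq\Psi\preceq C\delta^{-8}M,\qquad\|\Psi\|_2\le C\delta^{-14}/\bar K.$$
In particular, $r\|\Psi\|_2\le C\delta^6$.

For Hermitian families $S,S'$, Cauchy–Schwarz bounds $\|\int S\otimes S'd\nu\|$ by $\|\int S^2d\nu\|^{1/2}\|\int S'^2d\nu\|^{1/2}$. It gives the same bound for both norms of $X\mapsto\int SXS'd\nu$. Now
$$\Psi^\sharp(X)=\int w(A-Q)X(A-Q)\,d\nu,$$
and the right side of (C.1) is $C\delta^4$. Expanding the product shows that both norms of $\Psi^\sharp-\Phi$ are at most $C\delta^2$. This completes (3.3). Likewise, by Proposition 3.1(d),
$$\|\Psi\|_{13|24}\le\Big\|\int wA\otimes A\,d\nu\Big\|+C\delta^2\le C\delta^2.$$

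For the remaining flattenings, write $\Psi=\sum_l\alpha_lY_l\operatorname{tr}(Y_l\,\cdot)$ with orthonormal Hermitian $Y_l$ and $\alpha_l\ge0$. Then
$$\|\Psi\|_{i|\mathrm{rest}}^2=\Big\|\sum_l\alpha_l^2Y_l^2\Big\|\le\|\Psi\|_2\,\|\Psi^\sharp(I)\|\le C\delta^6/r.$$

**The map $\Psi_0$.** Now take $s=\delta^{-20}/\sqrt n$ and set $M_1=\int wQ_s\operatorname{tr}(Q_s\,\cdot)\,d\nu$. By (3.2) and Proposition 3.1(c),
$$\|\Phi-M_1\|_2\le C\delta^{-8}(\delta^{20}+1/K)^{1/2}\le C\delta^2.$$
By (C.1) and Cauchy–Schwarz,
$$\operatorname{tr}M_1\le C\delta^{-48},\qquad\|M_1X\|\le C\delta^{-24}\|X\|_F/\sqrt N.$$

Let $\Pi$ project onto traceless matrices. Let $\lambda_1,\dots,\lambda_J$ be the eigenvalues of $\Pi M_1\Pi$ that exceed $\delta^2$. Choose orthogonal Hermitian eigenvectors $B_j$ with $\|B_j\|_F^2=N$. Then $J\le C\delta^{-50}$, and $B_j=\lambda_j^{-1}\Pi M_1B_j$ gives $\|B_j\|\le C\delta^{-26}$. Proposition 3.2 gives $\lambda_j\le1-\gamma/2$.

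Define $\Psi_0$ by (3.4). Since $M=(\mathrm{Id}-\Pi)+\Pi M\Pi$, we have $\|M-\Psi_0^\sharp\|_2\le C\delta^2$. Hence $\|\Theta^\sharp\|_2\le C\delta^2$.

Finally, put $\beta=\sum_j\|B_j\|^2$. The triangle inequality gives
$$\|\Psi_0\|_2,\ \|\Psi_0\|_{13|24}\le\beta/N,\qquad\|\Psi_0\|_{i|\mathrm{rest}}\le\beta/\sqrt N.$$
As $r/N\le2/n$ and $\beta$ is at most a power of $L$, these contribute $o(\delta)$ to $\sigma(\Theta)$. Thus $\sigma(\Theta)\le\delta$. ∎

## Appendix D. Proof of Proposition 4.1

Let $G,G'$ be independent $N\times r$ matrices of standard complex Gaussians, and take $U=\operatorname{range}G$. We construct the certificate as a polynomial in $G$, controlling each correction through its derivative.

### D.1. Gaussian estimates

Put $\tau=\sqrt{r/N}\le\sqrt{2/n}$. Let $\Gamma$ denote a power of $\delta^{-1}$ with an absolute exponent, which may change from line to line. For large $n$, we always have $\Gamma\tau\le\delta$.

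For a nonnegative random variable $\xi$, let $[\xi]_j$ be its $L^p$ norm with $p=(\log n)^3/j$. Write $\xi\prec\xi'$ if, for some absolute integer $c$,
$$[\xi]_{j+c}\le L^c[\xi']_j\qquad(1\le j\le L^2-c).$$
**The exponent $c$ does not depend on $a$.** The relation is transitive, and $\mathbb E\xi\prec\xi$. If $\alpha$ is a number, Hölder's inequality shows that $\xi\prec\alpha$ and $\xi'\prec\xi''$ imply $\xi\xi'\prec\alpha\xi''$.

Call an $N\times r$ matrix $H=H(G)$ *admissible* if its entries are polynomials in $G,\bar G$ and $H(G\Xi)=H(G)\Xi$ for every unitary $r\times r$ matrix $\Xi$. Let $|H|$ be the norm of the real-linear derivative $DH(G)$ with respect to the Frobenius norm. Unitary invariance gives
$$\mathbb EH=0,\qquad\mathbb E\,H\otimes G=0,\qquad\mathbb E\,H_{ai}\bar G_{bj}=(\Lambda_H)_{ab}\delta_{ij},\tag{D.1}$$
where $\Lambda_H=r^{-1}\mathbb E\,HG^*$. We write $F^\circ=F-\mathbb EF$ and $\mathbf BH=(B_0H,\dots,B_JH)$.

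**Lemma D.1.** *Let $H$ be admissible, let $\alpha$ be a number, and let $f$ take values in a normed space.*

*(i) If $f$ is real-linear and $\|f(G)\|\prec\alpha$, then $\|f(H)\|\prec\alpha|H|$.*

*(ii) If $f$ is real-bilinear and $\|f(G,G')\|\prec\alpha$, then $\|f(G,H)^\circ\|\prec\alpha|H|$.*

*Proof.* The Maurey–Pisier inequality [18] states that a polynomial map $F$ into a normed space satisfies
$$\mathbb E\|F(G)^\circ\|^p\le(\pi/2)^p\,\mathbb E\|DF(G)[G']\|^p,\qquad p\ge1.$$
Conditionally on $G$, the Gaussian matrix $DH(G)[G']$ has covariance at most that of $|H|G'$. By Jensen's inequality, every convex function of the former has conditional mean at most that of the latter. This proves (i).

For (ii), the derivative is $f(G',H)+f(G,DH[G'])$. Treat the first term as in (i), conditionally on $G'$. For the second, use the covariance comparison and Hölder's inequality. ∎

**Lemma D.2.** *Let $H$ be admissible, $B$ a fixed matrix and $v$ a fixed unit vector. Then*
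$$\|(H^*BG)^\circ\|\prec N\tau\|B\|\,|H|,\qquad\|(\mathbf BG)^*\mathbf BG/N-I\|\prec\Gamma\tau,\tag{D.2}$$
$$\|\mathbf BH\|\prec\sqrt N|H|,\qquad\|v^*H\|\prec\sqrt r|H|,\qquad\|\Lambda_H\|\prec|H|.\tag{D.3}$$
*Moreover, each of the following operators on $(\mathbb C^{N\times r},\|\cdot\|_F)$ has norm $\prec\delta|H|$:*
$$S\mapsto\Theta(SH^*)G-\Theta^\sharp(\Lambda_H^*)S,\qquad S\mapsto\Theta(HS^*)G,\qquad S\mapsto\Theta\big((GH^*)^\circ\big)S.\tag{D.4}$$

*Proof.* For independent standard Gaussians $g_i$ and matrices $T_i$ of size at most $d$, the noncommutative Khintchine inequality states that
$$\Big(\mathbb E\Big\|\sum_i g_iT_i\Big\|^p\Big)^{1/p}\le C\sqrt{p+\log d}\,\max\Big\{\Big\|\sum_i T_iT_i^*\Big\|,\Big\|\sum_i T_i^*T_i\Big\|\Big\}^{1/2}.$$
The two quantities on the right are norms of flattenings. Apply the inequality twice, as in [1, 11]. It follows that a matrix bilinear in $G,G'$, or their conjugates, has norm $\prec$ the largest flattening of its coefficient array that separates its row index from its column index.

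For $G'^*BG$, these flattenings have norms $r\|B\|$, $\|B\|$ and $\sqrt r\|B\|_F$. Each is at most $N\tau\|B\|$, so Lemma D.1(ii) gives the first bound in (D.2). Taking $H=G$ and $B=B_iB_j$ gives the second. Lemma D.1(i) then gives the first two bounds in (D.3). The third follows from $v^*\Lambda_Hv'=r^{-1}\mathbb E\,(v^*H)(G^*v')$.

The array of $\operatorname{tr}(S_4^*\Theta(S_1S_2^*)S_3)$ is the tensor product of the array of $\Theta$ with $\delta_{i_1i_2}\delta_{i_3i_4}$. The flattenings of this second factor have norm $r$ for $12|34$, norm $1$ for the other two balanced splittings, and norm $\sqrt r$ otherwise. Thus every flattening of the product has norm at most $\sigma(\Theta)\le\delta$. By (D.1), the operators (D.4) are centered, so Lemma D.1(ii) applies. ∎

### D.2. An approximate inverse

For admissible $H$, define
$$Z_H=(GH^*+HG^*)^\circ,\qquad\mathcal LH=\Psi(Z_H)G+\frac{G(G^*H-H^*G)}{2N}.$$
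We aim to solve $\mathcal LH=G$ approximately. The last term removes the degeneracy caused by unitary mixing of the modes. Set
$$m_j(H)=(H^*B_jG)^\circ/N,\qquad\mathcal K(\Lambda)=M(\Lambda^*)+i\,\frac{\operatorname{Im}\operatorname{tr}\Lambda}N\,I.$$
Let $k_0(m)=(m+m^*)/2$, and let $k_j(m)=\lambda_jm$ for $j\ge1$. Define
$$\mathcal L_0H=H+\mathcal K(\Lambda_H)G+\sum_jB_jG\,k_j(m_j(H)),\qquad\mathcal RH=\sum_j\lambda_jB_jH\,m_j(G).$$
The maps $\mathcal L,\mathcal L_0,\mathcal R$ are real-linear and preserve admissibility.

**Lemma D.3.** $|\mathcal LH-\mathcal L_0H-\mathcal RH|\prec\delta|H|$.

*Proof.* With $S'=DH[S]$, the derivative of $\Theta(Z_H)G$ in direction $S$ is
$$\Theta(SH^*+HS^*+S'G^*+GS'^*)G+\Theta(Z_H)S.$$
Applying (D.4) to both $H$ and $G$ gives
$$\big|\Theta(Z_H)G-\Theta^\sharp(I)H-\Theta^\sharp(\Lambda_H^*)G\big|\prec\delta|H|.$$
For $\Psi_0$ we have the identity
$$\Psi_0(Z_H)G=\Psi_0^\sharp(I)H+\Psi_0^\sharp(\Lambda_H^*)G+\mathcal RH+\sum_j\lambda_jB_jG\,m_j(H)-r\Psi_0(\Lambda_H+\Lambda_H^*)G.$$
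Its last term has derivative norm $\prec\Gamma\tau^2|H|$. Add the two expansions, and replace $\Psi^\sharp$ by $M$ using (3.3). Finally,
$$\frac{G^*H-H^*G}{2N}=\frac{m_0(H)^*-m_0(H)}2+i\,\frac{\operatorname{Im}\operatorname{tr}\Lambda_H}N\,I$$
accounts for the definitions of $k_0$ and $\mathcal K$. ∎

We now invert $\mathcal L_0$. The map $\mathrm{Id}+\mathcal K$ sends $zI$ to $(2\operatorname{Re}z+i\operatorname{Im}z)I$. It acts as $\mathrm{Id}+M$ on traceless Hermitian matrices and as $\mathrm{Id}-M$ on traceless anti-Hermitian matrices. For traceless $X$, Proposition 3.2 gives
$$\|M^iX\|\le\min\{1,\sqrt N(1-\gamma)^i\}\|X\|.$$
The Neumann series therefore yields $\|(\mathrm{Id}+\mathcal K)^{-1}\|_\infty\le CL$.

Given an admissible $E$, put
$$\tilde E=E+\big((\mathrm{Id}+\mathcal K)^{-1}\Lambda_E-\Lambda_E\big)G.$$
Then $|\tilde E|\prec|E|$. With $m_j=m_j(\tilde E)$, set
$$y_0=-\frac{m_0+m_0^*}4,\qquad y_j=-\frac{\lambda_j(m_j-\lambda_jm_j^*)}{1-\lambda_j^2}\quad(j\ge1).$$
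These centered matrices solve $y_j+k_j(m_j+y_j^*)=0$. Define
$$\mathcal PE=\tilde E+W,\qquad W=\sum_jB_jGy_j,\qquad\mathcal T=\mathrm{Id}-\mathcal L\mathcal P.$$

The term $\mathcal RH$ is small, but its derivative need not be. We therefore also track the size $\langle H\rangle=\|H\|/\sqrt N+\|\Lambda_H\|$, and obtain a contraction after two steps.

**Lemma D.4.** *For admissible $E$,*
$$|\mathcal PE|+|\mathcal RE|\prec|E|,\qquad\langle W\rangle+\langle\mathcal P\mathcal RE\rangle\prec\Gamma\tau|E|,$$
$$|\mathcal TE+\mathcal R\mathcal PE|\prec\delta|E|,\qquad|\mathcal T^2E|\prec\delta|E|.$$

*Proof.* For any admissible $H$, differentiation gives
$$\Big(\sum_j\|Dm_j(H)[S]\|_F^2\Big)^{1/2}\le\frac{\|\mathbf BG\|\,|H|+\|\mathbf BH\|}N\,\|S\|_F.\tag{D.5}$$
By (D.2), $\|y_j\|\prec\Gamma\tau|E|$. By (D.5), the derivative of the whole tuple $(y_j)_j$ has norm $\prec|E|/\sqrt N$. Since
$$DW[S]=\sum_jB_jSy_j+\sum_jB_jG\,Dy_j[S]$$
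and $\|\mathbf BG\|\prec\sqrt N$, we obtain $|W|\prec|E|$. Hence $|\mathcal PE|\prec|E|$. The same calculation gives
$$|\mathcal RH|\prec\|\mathbf BH\|/\sqrt N+\Gamma\tau|H|,\tag{D.6}$$
and so $|\mathcal RH|\prec|H|$ by (D.3).

Next, (D.2) and (D.3) imply
$$\langle W\rangle\prec\Gamma\tau|E|,\qquad\langle\mathcal RH\rangle\prec\Gamma\tau|H|.\tag{D.7}$$
For the operator norms this is immediate. For $\Lambda_W$, use
$$|v^*\Lambda_Wv'|\le r^{-1}\sum_j\mathbb E\,\|v^*B_jG\|\,\|y_j\|\,\|G^*v'\|,$$
and argue in the same way for $\Lambda_{\mathcal RH}$.

It follows that $\langle\mathcal PE\rangle\prec\langle E\rangle+\Gamma\tau|E|$, and hence $\langle\mathcal P\mathcal RH\rangle\prec\Gamma\tau|H|$. Inserting this in (D.6) gives
$$|\mathcal R\mathcal P\mathcal RH|\prec\Gamma\tau|H|.\tag{D.8}$$

Put $g_{ij}=(G^*B_iB_jG)^\circ/N$ and $d_j=(\sum_iy_i^*g_{ij})^\circ$. Then $m_j(W)=y_j^*+d_j$. The choices of $\tilde E$ and $y_j$ give the identity
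$$\mathcal L_0\mathcal PE-E=\mathcal K(\Lambda_W)G+\sum_jB_jG\,k_j(d_j).$$
We have $\|g_{ij}\|\prec\Gamma\tau$ and $\|Dg_{ij}\|\prec\Gamma/\sqrt N$. By the product rule,
$$\|d_j\|\prec\Gamma\tau^2|E|,\qquad\|Dd_j\|\prec\Gamma\tau|E|/\sqrt N.$$
Together with (D.7), this shows that $|\mathcal L_0\mathcal PE-E|\prec\Gamma\tau|E|$.

Lemma D.3 now gives $\mathcal T=-\mathcal R\mathcal P+\mathcal T'$ with $|\mathcal T'E|\prec\delta|E|$. Squaring this identity and using (D.8) proves the last claim. ∎

### D.3. The certificate

Let $m=\lceil L\rceil$, and set
$$H=\mathcal P\sum_{i=0}^{2m-1}\mathcal T^iG,\qquad E=\mathcal T^{2m}G,\qquad Z=Z_H.$$
Then $\mathcal LH=G-E$. Lemma D.4 provides an absolute $c_0$ such that
$$\big[\,|\mathcal T^{2i}G|\,\big]_{1+c_0i}\le(L^{c_0}\delta)^i,\qquad i\le m.$$
Take $a\ge c_0+1$, and put $\Upsilon=\delta+\sum_{i=2}^{2m-1}|\mathcal T^iG|$. For some $j=O(L)$, we then have
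$$[\Upsilon]_j\le L^c\delta,\qquad[\,|E|\,]_j\le L^{-m}.\tag{D.9}$$

Since $\tilde G=G/2$, we can write
$$H-G/2=\big(\mathcal PG-\tilde G-\mathcal P\mathcal R\mathcal PG\big)+\mathcal P\Big(\mathcal T'G+\sum_{i=2}^{2m-1}\mathcal T^iG\Big).$$
By Lemma D.4, the first term has size $\prec\Gamma\tau$, and the second has derivative norm $\prec\Upsilon$. Hence
$$\|\mathbf B(H-G/2)\|\prec\sqrt N\,\Upsilon,\qquad|H|\prec1+\Upsilon.$$
Use $\|\Psi_0(GS^*)\|\le\|\mathbf BG\|\|\mathbf BS\|/N$ with $S=H-G/2$, and use (D.4) for $\Theta(Z)$. The centering contributes $\prec\Gamma\tau^2|H|$. We obtain
$$\|\Psi(Z)-\Psi_0(GG^*)\|\prec\Upsilon.$$

The moments in (D.9) have order at least a constant multiple of $L^2$. Markov's inequality thus turns each estimate into a bound with failure probability at most $n^{-11}$. Fix $a$ larger than all the finitely many absolute exponents involved. With probability at least $1-n^{-10}$,
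$$\|(\mathbf BG)^*\mathbf BG/N-I\|=o(1),\qquad\|\Psi(Z)-\Psi_0(GG^*)\|=o(1),$$
$$\langle H\rangle\le L^c,\qquad\|E\|_F\le n^{-60}.$$
By (D.2), (D.4) and (3.3), we may require on the same event that, uniformly in $S$,
$$\Big\|\Psi(SG^*+GS^*)G-S-\frac1N\sum_j\lambda_jB_jGS^*B_jG\Big\|_F=o(1)\|S\|_F.\tag{D.10}$$

*Proof of (i).* For a unit vector $v\perp U$, the term $j=0$ vanishes in $v^*\Psi_0(GG^*)v$. Thus
$$v^*Yv\ge1-(1-\gamma/2)\|\mathbf BG\|^2/N-o(1)\ge\gamma/4.$$

Next, $YG=E+G\Omega$, where $\Omega=(G^*H-H^*G)/(2N)$ is anti-Hermitian. Because $G^*YG$ is Hermitian,
$$G^*G\,\Omega+\Omega\,G^*G=E^*G-G^*E.$$
The spectrum of $G^*G$ lies in $[N/2,2N]$, so $\|G\Omega\|_F\le4\|E\|_F$. This proves the bound on $YP_U$.

Finally, $Z$ has nuclear norm at most $L^cNr$, and $\|\Psi(Z)\|\le2$. This bounds $\|Z\|_\Psi$.

*Proof of (ii).* Write $\Delta=SG^*+GS^*$. Adding $G\Omega'$ to $S$, with $\Omega'$ anti-Hermitian, does not change $\Delta$. By solving
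$$G^*G\Omega'+\Omega'G^*G=S^*G-G^*S,$$
we may assume that $S^*G$ is Hermitian. By (D.10),
$$\tfrac12\|\Delta\|_\Psi^2=(1+o(1))\|S\|_F^2+\frac1N\sum_j\lambda_j\operatorname{Re}\operatorname{tr}\big((S^*B_jG)^2\big).$$
The term $j=0$ is nonnegative. The others sum to at least $-(1-\gamma/2)\|\mathbf BG\|^2\|S\|_F^2/N$. Therefore $\|\Delta\|_\Psi^2\ge\gamma\|S\|_F^2/2$. Since $\|\Delta\|_F^2\le8N\|S\|_F^2$, the claim follows. ∎

## Appendix E. Proof of Theorem 4.2 and its corollaries

**Theorem 4.2.** Fix $a$ as in Proposition 4.1, and take the exponent in the hypothesis to be at least $20a$. Put
$$\Delta=X-X_\star,\qquad\Delta_\perp=P_\perp XP_\perp\succeq0,\qquad\Delta_T=\Delta-\Delta_\perp,\qquad d=\|\mathscr A(\Delta)\|_\nu.$$
Since $M(I)=I$, Cauchy–Schwarz gives $|\operatorname{tr}\Delta|\le d$. By (3.3), $\sqrt N\|\Delta\|_\Psi\le L^cd$. Hence
$$\langle Y,\Delta\rangle\le|\operatorname{tr}\Delta|+\|Z\|_\Psi\|\Delta\|_\Psi\le L^c\sqrt r\,d.$$
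The two parts of Proposition 4.1, with the bound on $\|\Psi\|_2$, now yield
$$\tfrac\gamma4\operatorname{tr}\Delta_\perp\le L^c\sqrt r\,d+2n^{-50}\|\Delta_T\|_F,$$
$$\|\Delta_T\|_F\le C\sqrt N\big(\|\Delta\|_\Psi+\|\Delta_\perp\|_\Psi\big)\le L^c\Big(d+\sqrt{N/\bar K}\,\operatorname{tr}\Delta_\perp\Big).$$
Substitute the second inequality into the first and absorb the last term. This gives (4.2). Then $\|\Delta\|_F\le\|\Delta_T\|_F+\operatorname{tr}\Delta_\perp$ gives (4.1). ∎

**Corollary 4.3.** Take $X=\hat X$ above. Comparing objective values at $\hat X$ and $X_\star$ gives
$$\tfrac12d^2\le\|\epsilon\|_\nu d+\mu|\operatorname{tr}(R\Delta)|.$$
The last trace is at most $\|R\|_F\kappa d$ in absolute value, and at most $d$ when $R=I$. Now apply (4.1). ∎

**Corollary 4.4.** Let $X'$ be a positive trace-class operator with the same focal stack as $X_\star$. All moments of $x_{\theta_1}$ and $x_{\theta_2}$ in $X'$ are finite. After a linear canonical transformation, these are position and momentum moments. Hence the eigenvectors of $X'$ with nonzero eigenvalue are Schwartz functions, and every polynomial in $x,p$ has an absolutely convergent expectation.

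For a real unit vector $e$, put $a_e=e\cdot(x+ip)/\sqrt2$. For $j\le2n+2$, the $j$th powers of $2n+3$ pairwise nonproportional linear forms span the binary forms of degree $j$. By Weyl quantization, $(a_e^*)^{n+1}a_e^{n+1}$ is therefore a linear combination of the operators $(e\cdot x_{\theta_k})^j$.

Its expectation is thus determined by the data, and it vanishes for $X_\star$. So $a_e^{n+1}$ annihilates the eigenvectors above, for every $e$. By polarization, every product of $n+1$ annihilation operators does too. These eigenvectors therefore lie in $V$, and Theorem 4.2 applies. ∎

## Appendix F. Proof of Theorem 4.5

Each image is $e^{-|x|^2}$ times a real polynomial of degree at most $2n$. It therefore lies in a space of dimension $(2n+1)(n+1)\le4N$.

As a function of $\theta$, the intensity is a trigonometric polynomial of degree at most $n$. Adding $\pi$ to $\theta$ replaces $x$ by $-x$. Thus any $n+1$ planes give $2n+2$ angles on the circle, and they determine the intensity in every plane. The data consequently lie in a real space of dimension at most $4N\min(K,n+1)<Nr$.

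The polynomial map from $G$ to the data of $GG^*$ has locally constant rank outside a null set. Its fibres there have dimension greater than $2Nr-Nr\ge r^2$. For $G$ of full rank, the factors of the single matrix $GG^*$ form a unitary orbit of dimension $r^2$. Each such fibre therefore contains factors of infinitely many distinct matrices of rank $r$. Taking $K=n+1$ proves the last assertion. ∎
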